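# Algebraic Neural Networks: A Square-Root Law for Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic neural networks (AlgNNs) are believed to be more stable than algebraic filters of equal discriminability. Their known stability bounds are inherited from filters and cannot show this. We determine the size of the advantage when the shift operators are perturbed by $\epsilon$ in operator norm. For time signals, images and nilpotent groups, the optimal worst-case error in realizing a bounded filter of order $K$ is of order $K\epsilon$ for linear architectures and $\sqrt K\epsilon$ for AlgNNs. On unweighted graphs of bounded degree the rates are $K^2\epsilon$ and $K\epsilon$. For time signals and images, filters resolve frequencies at distance $\epsilon$, and AlgNNs at distance $\epsilon^2$. The lower bounds hold for every depth, width and nonlinearity. The upper bounds are independent of the size of the domain and are not asymptotic in $\epsilon$.

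**Index Terms.** Algebraic neural networks, algebraic signal processing, graph neural networks, stability, discriminability.

## I. Introduction

A standard explanation for the success of convolutional networks is that they combine stability and discriminability better than convolutional filters do. The explanation originates with scattering transforms [2] and was carried to graphs in [3]. Parada-Mayorga and Ribeiro [1] placed it within algebraic signal processing [4]. They bounded the effect of perturbing the shift operators, and argued that nonlinearities make networks more stable than equally discriminative filters by moving energy to low frequencies.

Their theorems do not make this comparison, because the bound for a network is assembled from the bounds for its filters. The same is true of the extensions to noncommutative algebras [5], edge varying networks [6] and operator tuples [7]. The closest comparison we know is [8], which shows that a single nonlinear layer can shrink the set of indistinguishable pairs of signals. It gives neither a rate nor a limit on what deeper networks can do.

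We compare the two classes on the same task. We fix a filter and ask how accurately its output can be produced by an architecture that has access only to perturbed shifts. Our contributions are the following.

**(C1)** An AlgNN that realizes a product of $K$ shifts with error $O(\sqrt K\epsilon)$ in every quantized signal model, with any number of generators, commuting or not (Theorem 1).

**(C2)** Matching upper and lower bounds for bounded filters of order $K$ (Theorems 2 and 4). Up to constants, and capped at one, the optimal worst-case errors are:

| Signal model | Linear architectures | AlgNNs |
|---|---|---|
| Time, images, nilpotent groups | $K\epsilon$ | $\sqrt K\,\epsilon$ |
| Graphs of degree at most $d$ | $K^2\epsilon$ | $\min\{K^2,\sqrt d\,K\}\,\epsilon$ |

**(C3)** Two-sided bounds for every continuous frequency response on $\mathbb Z^m$ (Theorem 3), and the optimal frequency resolution of arbitrary AlgNNs, including those that imitate no filter (Corollary 1).

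Three conclusions follow.

**(I1)** The advantage asserted in [1] exists, and in these models it is exactly quadratic.

**(I2)** It is not determined by the algebra. On graphs, the worst-case advantage disappears when $d\ge K^2$.

**(I3)** Mixing frequencies does not suffice. On groups, networks built from the modulus or from ReLUs without bias have the same worst-case error as linear architectures.

The bounds for linear architectures are in substance known from the operator Bernstein and Hölder inequalities of Peller and Aleksandrov [9]. We include them for comparison. Restoring discrete signals after noisy operations goes back to von Neumann [10], and underlies bit slicing and coding in analog hardware [11], [12] and fault-tolerant networks [13]. Here the perturbation is adversarial and may destroy individual samples, so exact restoration is impossible and the issue is how the failures accumulate. Our lower bounds use the invariance of equitable partitions, familiar from the expressivity theory of graph networks [14].

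## II. Algebraic Filters

A signal model $(\mathcal A,\mathcal M,\rho)$ consists of an algebra $\mathcal A$, a signal space $\mathcal M$ and a homomorphism $\rho:\mathcal A\to\mathrm{End}(\mathcal M)$. The images $S_i$ of a finite set of generators are the shift operators. We take $\mathcal M=\ell^2(X)$ over $\mathbb C$, with $X$ finite or countable. Powers and functions of signals act pointwise. Unmarked norms are $\ell^2$ norms or operator norms.

**Definition 1 (Quantized model).** Let $d\ge1$ be an integer. A model is *$d$-quantized* if every $dS_i$ has nonnegative integer entries and row and column sums at most $d$.

Such shifts are contractions on $\ell^1$ and $\ell^2$.

**Example 1 (Groups).** Let $G$ be an infinite group with a finite symmetric generating set, whose word balls satisfy
$$|B_{2r}|\le C_G|B_r|\qquad(r\ge1).\tag{1}$$
This includes all infinite finitely generated abelian and nilpotent groups. Every action of $G$ on $X$ gives a $1$-quantized model of $\mathbb C[G]$, with $(S_sx)(n)=x(s^{-1}n)$. The case $X=G$ is the *regular model*, and $\|a\|_*$ denotes the norm of $\rho(a)$ in that model. We write $\mathcal P_K$ for the filters supported in $B_K$ with $\|a\|_*\le1$.

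**Example 2 (Time signals and images).** Take the regular model of $\mathbb Z^m$, with the forward and backward unit translations as shifts. Put $e_\theta(n)=e^{i\theta\cdot n}$. The frequency response $p$ of $a$ is defined by $\rho(a)e_\theta=p(\theta)e_\theta$. More generally, each continuous $p$ on the torus defines a Fourier multiplier. We measure frequencies in the maximum norm and put
$$\omega_p(\delta)=\max_{|\theta-\theta'|\le\delta}|p(\theta)-p(\theta')|.$$

**Example 3 (Graphs).** Let $\mathcal A=\mathbb C[t]$ and $d\ge3$, and consider all symmetric $d$-quantized shifts. These are the adjacency matrices, divided by $d$, of graphs of degree at most $d$, with loops and parallel edges allowed. They include $I-L/d$ for the Laplacian $L$ of any such graph. Here $\mathcal P_K$ consists of the polynomials of degree at most $K$ bounded by one on $[-1,1]$.

## III. Algebraic Neural Networks

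An AlgNN $\Phi(x,S)$ has finitely many layers and features, related by
$$x_\ell^f=\sigma_\ell^f\Big(\sum_g p_\ell^{fg}(S)\,x_{\ell-1}^g\Big).$$
The $p_\ell^{fg}$ are polynomials in the shifts, with a specified order of factors. The nonlinearities $\sigma_\ell^f:\mathbb C\to\mathbb C$ are Lipschitz and vanish at zero, as in [1]. We allow them to depend on the feature.

We consider three nested classes:

- **lin**: every nonlinearity is the identity.
- **hom**: every nonlinearity satisfies $\sigma(tz)=t\sigma(z)$ for $t>0$, as the modulus and the ReLU without bias do.
- **net**: all AlgNNs.

## IV. Perturbations

Throughout, $0<\epsilon\le1$. An *$\epsilon$-perturbation* replaces each shift by $\tilde S_i=S_i+T_i$, where $\|T_i\|\le\epsilon$. This covers the absolute and relative perturbations of [1], with no compactness, normality or commutation assumption.

Fix a family of models. A *target* $H$ assigns to each model an operator, or a finite matrix of operators acting on several features. We write $\|H\|$ for the supremum of their norms, assumed finite.

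**Definition 2 (Realization error).** The error of $\Phi$ for the target $H$ is the least $e\in[0,\infty]$ such that
$$\|\Phi(x,\tilde S)-Hx\|\le e\|x\|$$
for every model in the family, every $\epsilon$-perturbation and every $x$. Its infima over the three classes are $\mathcal E_{\rm lin}(H)\ge\mathcal E_{\rm hom}(H)\ge\mathcal E_{\rm net}(H)$.

This quantity accounts for both discriminability and stability. A network with error $e$ reproduces $H$ to within $e$, and perturbations change its output by at most $2e\|x\|$. Conversely, an exact implementation of $H$ with Lipschitz stability constant $C$ has error at most $C\epsilon$.

## V. Stability Theorems

### A. Products of Shifts

**Theorem 1.** *For the family of all $d$-quantized models, every product $W=S_{i_K}\cdots S_{i_1}$ satisfies*
$$\mathcal E_{\rm net}(W)\le50\sqrt{dK}\,\epsilon .$$

*Proof.* See Section VII-A.

### B. Groups, Time Signals and Images

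**Theorem 2.** *In Example 1, for every $K\ge1$,*
$$\sup_{a\in\mathcal P_K}\mathcal E_{\rm lin}(a)\asymp\sup_{a\in\mathcal P_K}\mathcal E_{\rm hom}(a)\asymp\min\{1,K\epsilon\},\qquad \sup_{a\in\mathcal P_K}\mathcal E_{\rm net}(a)\asymp\min\{1,\sqrt K\epsilon\}.$$
*The constants depend only on $C_G$. The upper bounds hold for the family of all actions of $G$, and the lower bounds hold for the regular model alone.*

**Theorem 3.** *In Example 2, let $\gamma=1$ for the classes lin and hom, and $\gamma=\frac12$ for the class net. In each class, every continuous frequency response satisfies*
$$\frac{\epsilon}{12}\sup_{\delta\ge\epsilon^{1/\gamma}}\frac{\omega_p(\delta)}{\delta^\gamma}\;\le\;\mathcal E(p)\;\le\;C_m\,\epsilon\int_{\epsilon^{1/\gamma}}^\infty\frac{\omega_p(\delta)}{\delta^{\gamma}}\frac{d\delta}{\delta}.$$

*Proof of Theorems 2 and 3.* See Sections VII-B to VII-D.

In particular, a response bounded by one with Lipschitz constant $L_0$ has $\mathcal E_{\rm net}(p)\le C_m\sqrt{L_0}\,\epsilon$, whereas the bound in [1] is linear in $L_0$. If $\omega_p(\delta)\asymp\delta^\alpha$ for $\delta\le1$, with $0<\alpha<\frac12$, then $\mathcal E_{\rm lin}\asymp\epsilon^\alpha$ and $\mathcal E_{\rm net}\asymp\epsilon^{2\alpha}$.

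The next result does not require the network to imitate a filter. Call $x$ *$(\theta,r)$-concentrated* if at least 99% of its energy lies at frequencies within $r$ of $\theta$. An architecture, with any number of output features, *separates* $\theta$ from $\theta'$ if for some $r>0$ and all $\epsilon$-perturbations:

- $\|\Phi(x,\tilde S)\|\ge\frac23\|x\|$ for every $(\theta,r)$-concentrated $x$;
- $\|\Phi(x,\tilde S)\|\le\frac13\|x\|$ for every $(\theta',r)$-concentrated $x$.

**Corollary 1 (Resolution).** *Let $\delta=|\theta-\theta'|$. Some linear architecture separates $\theta$ from $\theta'$ if $\delta\ge C_m\epsilon$, and none does if $\delta\le\epsilon$. Some AlgNN separates them if $\delta\ge C_m\epsilon^2$, and none does if $\delta\le\epsilon^2/50$.*

*Proof.* See Section VII-E.

### C. Graphs

**Theorem 4.** *For the family in Example 3 and every $K\ge1$, with absolute constants,*
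$$\sup_{p\in\mathcal P_K}\mathcal E_{\rm lin}(p)\asymp\min\{1,K^2\epsilon\},\qquad \sup_{p\in\mathcal P_K}\mathcal E_{\rm net}(p)\asymp\min\{1,K^2\epsilon,\sqrt d\,K\epsilon\}.$$
*Moreover, $\mathcal E_{\rm net}(S^K)\asymp\min\{1,K\epsilon,\sqrt{dK}\epsilon\}$.*

*Proof.* See Sections VII-F and VII-G.

The last assertion shows that Theorem 1 has the right dependence on both $d$ and $K$ when $K\ge d$.

## VI. Composition of Operators

This section provides the rules that pass from products of shifts to general filters. Here $\mathcal E$ is either $\mathcal E_{\rm lin}$ or $\mathcal E_{\rm net}$.

**Lemma 1.**

*(a) $\mathcal E$ is a seminorm, it vanishes on scalar matrices, and $\mathcal E(H)\le\|H\|$.*

*(b) $\mathcal E(HH')\le\|H\|\mathcal E(H')+\mathcal E(H)\big(\|H'\|+\mathcal E(H')\big)$.*

*(c) A diagonal matrix with entries $H_j$ has $\mathcal E\le\max_j\mathcal E(H_j)$. A row or column has $\mathcal E\le(\sum_j\mathcal E(H_j)^2)^{1/2}$.*

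*(d) If $H$ is self-adjoint and $t\in\mathbb R$, then $\mathcal E(e^{itH})\le2|t|\mathcal E(H)$.*

*(e) If $0\le H\le I$ and $f\in C^2[0,1]$, then $\mathcal E(f(H))\le C\|f\|_{C^2}\mathcal E(H)$.*

*Proof.* Scalar matrices use no shifts, and the zero network has error $\|H\|$. The rest of (a), and (c), follow by running networks in parallel, with Cauchy–Schwarz for rows. Composing networks with errors $e,e'$ gives error at most $e(\|H'\|+e')+\|H\|e'$, which proves (b).

By (b), $1+\mathcal E$ is submultiplicative on unitary targets. By (a), $\mathcal E(e^{itH/n})\le|t|\mathcal E(H)/n+O(n^{-2})$. Letting $n\to\infty$,
$$\mathcal E(e^{itH})\le\min\{1,e^{|t|\mathcal E(H)}-1\}\le2|t|\mathcal E(H).$$
For (e), extend $f$ to a $2\pi$-periodic function of comparable $C^2$ norm. Its Fourier coefficients satisfy $\sum|k||\hat f(k)|\le C\|f\|_{C^2}$. Now apply (a) and (d). ∎

The next factorization is a form of the de la Vallée Poussin kernel. Factorizations of this type are standard for amenable groups; see [15].

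**Lemma 2.** *Let $G$ satisfy (1), and let $\pi$ be a unitary representation of $G$ on each signal space of the family. If $a$ is supported in $B_K$, then*
$$\mathcal E(\pi(a))\le3\sqrt{C_G}\,\|a\|_*\max_{g\in B_{2K}}\mathcal E(\pi(g)).$$

*Proof.* For each $h\in B_K$, the elements $gh^{-1}$ with $g\in B_{2K}$ cover $B_K$. Hence
$$\pi(a)=\frac1{|B_K|}\sum_{g\in B_{2K}}\sum_{h\in B_K}\pi(g)\,a(gh^{-1})\,\pi(h^{-1}).$$
The double sum is a row of norm $|B_{2K}|^{1/2}$, times a scalar matrix, times a column of norm $|B_K|^{1/2}$. The scalar matrix is a submatrix of convolution by $a$, so its norm is at most $\|a\|_*$. Apply Lemma 1(a)–(c). ∎

## VII. Proof of Theorems

### A. Proof of Theorem 1

We first propagate the *square* of a signal with $\ell^1$ error $O(d\epsilon^2)$ per shift. We then recover the signal from the squares of its digits. Real nonlinearities are applied to the real part of their argument and vanish on the negative axis.

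**Step 1: Digits.** Fix $R\ge2$ and an integer $M\ge2$, and put $\beta=R^{1/M}$. For $0\le j<M$ and $w>0$, let $b_j(w)$ be the largest number $\beta^jR^l$, $l\in\mathbb Z$, that does not exceed $w$. Put $b_j(0)=0$.

Define $\hat b_j$ by modifying $b_j$ on each interval $[\beta^jR^l,\beta^{j+1}R^l]$, so that it rises linearly from $\beta^jR^{l-1}$ to $\beta^jR^l$. Then $\hat b_j$ is Lipschitz and $0\le\hat b_j(w)\le b_j(w)\le w$.

If $\beta^k\le w<\beta^{k+1}$, the numbers $b_j(w)$ are $\beta^k,\dots,\beta^{k-M+1}$ in some order, and $\hat b_j(w)\ne b_j(w)$ for at most one $j$. With $c_s=1-\beta^{-s}$ for $s=1,2$, we obtain
$$(1-c_s-R^{-s})\,w^s\le c_s\sum_jb_j(w)^s\le w^s,\tag{2}$$
$$\sum_j\big(b_j(w)-\hat b_j(w)\big)^2\le\sum_j\big(b_j(w)^2-\hat b_j(w)^2\big)\le w^2.\tag{3}$$
For fixed $R$, $c_s\to0$ as $M\to\infty$.

**Step 2: Rounding.** Assume $R\ge2d$. Let $\Lambda_j$ consist of $0$ and the numbers $kh$, where $h=\beta^jR^l$ and $k\in\{1,\dots,d\}$. Define $v(kh)=kh^2$ and $v(0)=0$. For $u'<u$ in $\Lambda_j$,
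$$0\le v(u)-v(u')\le4(u-u')^2.\tag{4}$$
Indeed, if both points have the same $h$, this follows from $k-k'\le(k-k')^2$. Otherwise, writing $u=kh$, we have $u'\le h/2\le u/2$ and $v(u')\le v(u)\le u^2$.

Define $r_j$ between consecutive points $u'<u$ of $\Lambda_j$ as follows. It equals $\sqrt{v(u')}$ on the first third of the interval, equals $\sqrt{v(u)}$ on the last third, and is affine in between. Put $r_j=0$ on $(-\infty,0]$. By (4), $r_j$ is $6$-Lipschitz.

For real $y$, the number $r_j(y)^2$ lies between the values of $v$ at two, possibly equal, points within $2\,\mathrm{dist}(y,\Lambda_j)$ of $y$. These points are within $3|y-u|$ of any $u\in\Lambda_j$. So (4) gives
$$|r_j(y)^2-v(u)|\le36(y-u)^2\qquad(y\in\mathbb R,\ u\in\Lambda_j).\tag{5}$$

**Step 3: One shift.** For a shift $S$ and a signal $w\ge0$, define
$$y_j=d\,\mathrm{Re}\big(\tilde S\,\hat b_j(w)\big),\qquad \Psi(w)=\Big(\frac{c_2}{d}\sum_jr_j(y_j)^2\Big)^{1/2}.$$
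This is an AlgNN, since a Euclidean norm is computed by repeated use of $\sqrt{a^2+b^2}=|a+ib|$. We claim that, for suitable $R$ and $M$,
$$\|\Psi(w)^2-S(w^2)\|_1\le110\,d\epsilon^2\|w\|^2.\tag{6}$$

Fix $j$ and write $A=dS$, $b=b_j(w)$, $\hat b=\hat b_j(w)$. Each entry $(Ab)(n)$ is a sum of at most $d$ entries of $b$, counted with multiplicity. Let $u(n)$ be the sum of those terms that attain the maximum. Then $u(n)\in\Lambda_j$, and $v(u(n))$ is the sum of their squares. Every other term is smaller by a factor of at least $R$. Thus, pointwise,
$$|Ab-u|^2\le d^2R^{-2}A(b^2),\qquad |A(b^2)-v(u)|\le dR^{-2}A(b^2).$$
We have $y_j-u=(Ab-u)+A(\hat b-b)+d\,\mathrm{Re}(T\hat b)$, and $A$ has norm at most $d$ on $\ell^1$ and $\ell^2$. Therefore
$$\|y_j-u\|^2\le3d^2\big(dR^{-2}\|b\|^2+\|b-\hat b\|^2+\epsilon^2\|b\|^2\big).$$
Using (5),
$$\big\|d^{-1}r_j(y_j)^2-S(b^2)\big\|_1\le(108d\epsilon^2+109d^2R^{-2})\|b\|^2+108d\|b-\hat b\|^2 .$$
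Multiply by $c_2$, sum over $j$, and use (2) and (3). The left side of (6) is then at most
$$\big(108d\epsilon^2+110d^2R^{-2}+109dc_2\big)\|w\|^2.$$
Choosing first $R$ and then $M$ large proves (6).

**Step 4: A product of shifts.** Compose the networks of Step 3 for the $K$ factors of $W$, and call the output $z$. By (6), each step multiplies the squared norm by at most $1+110d\epsilon^2$. Since the shifts are $\ell^1$ contractions, telescoping gives
$$\|z^2-W(w^2)\|_1\le\Gamma\|w\|^2,\qquad\Gamma=(1+110d\epsilon^2)^K-1.\tag{7}$$

**Step 5: Recovering the signal.** Let $x\ge0$. Keep the network of Step 4 fixed, and apply Step 1 with new parameters $R,M$. Write $b_j=b_j(x)$, and let $z_j$ be the output of Step 4 on the input $\hat b_j(x)$. Put $\Delta_j=|z_j^2-W(b_j^2)|$. By (2), $c_1\sum_j\hat b_j(x)^2\le x^2$. Together with (3) and (7), this gives
$$c_1\sum_j\|\Delta_j\|_1\le(\Gamma+c_1)\|x\|^2.\tag{8}$$

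Let $\varphi_j$ interpolate $\sqrt t$ linearly between the points $t=(\beta^jR^l)^2$, with $\varphi_j(0)=0$. It is increasing and concave, so $|\varphi_j(t)-\varphi_j(t')|\le\varphi_j(|t-t'|)$. The function $z\mapsto\varphi_j(z^2)$ is $2$-Lipschitz. Since $\varphi_j$ lies below the extension of each of its affine pieces,
$$\varphi_j(t)\le h/R+t/h\qquad(t\ge0,\ h=\beta^jR^l).\tag{9}$$
Define the output of our network and a comparison signal by
$$\Phi=c_1\sum_j\varphi_j(z_j^2),\qquad\Phi_0=c_1\sum_j\varphi_j\big(W(b_j^2)\big).$$

For a number $\tau>0$, take $h=Rb_j(\tau)>\tau$ in (9). By (2),
$$|\Phi-\Phi_0|\le c_1\sum_j\varphi_j(\Delta_j)\le\tau+\frac{c_1}{\tau}\sum_j\Delta_j .$$
Optimize $\tau$ separately at each node and use (8). This yields
$$\|\Phi-\Phi_0\|\le2\sqrt{\Gamma+c_1}\,\|x\|.$$

Next we show that
$$Wb_j\le\varphi_j\big(W(b_j^2)\big)\le(1+d^K/R)\,Wb_j.\tag{10}$$
The first inequality is Jensen's, since the rows of $W$ sum to at most one, $\varphi_j(0)=0$ and $\varphi_j(b_j^2)=b_j$. The second is trivial where $Wb_j$ vanishes. At any other node $n$, let $h$ be the largest value of $b_j$ on the finite support of row $n$. Nonzero entries of $W$ are at least $d^{-K}$, so $h\le d^K(Wb_j)(n)$. Also $W(b_j^2)(n)\le h\,(Wb_j)(n)$. Now apply (9).

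By (2) and (10), $|\Phi_0-Wx|\le(c_1+d^K/R)Wx$. Taking $R$ and then $M$ large, the error bound on nonnegative inputs approaches $2\sqrt\Gamma$.

A complex input splits into the positive and negative parts of its real and imaginary parts. Their four norms sum to at most $2\|x\|$. Processing them in parallel gives
$$\mathcal E_{\rm net}(W)\le\min\{1,4\sqrt\Gamma\}.$$
Put $t=110dK\epsilon^2$. If $t\le\frac1{16}$, then $\Gamma\le e^t-1\le1.04\,t$. Otherwise $1\le4\sqrt t$. In both cases the bound is at most $50\sqrt{dK}\epsilon$. ∎

### B. Upper Bounds in Theorems 2 and 3

Using the perturbed shifts directly gives $\mathcal E_{\rm lin}(W)\le\min\{1,(1+\epsilon)^t-1\}\le2t\epsilon$ for a product of $t$ shifts. With Theorem 1, we therefore have
$$\mathcal E(W)\le\kappa t^\gamma\quad\text{for every product of at most }t\text{ shifts},\tag{11}$$
where $(\kappa,\gamma)=(2\epsilon,1)$ for lin and $(\kappa,\gamma)=(50\sqrt d\,\epsilon,\frac12)$ for net. Lemma 2 and Lemma 1(a) now give the upper bounds in Theorem 2.

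For Theorem 3, Jackson's theorem provides trigonometric polynomials $p_j$, of degree at most $2^j$ in each variable, with $\|p-p_j\|_\infty\le C_m\omega_p(2^{-j})$. Let $p_{-1}$ be the constant $p(0)$. Let $J$ be the largest integer with $2^{-J}\ge\epsilon^{1/\gamma}$. Apply Lemma 2 to each $p_j-p_{j-1}$ and Lemma 1(a) to $p-p_J$. Since $\omega_p(2\delta)\le2\omega_p(\delta)$,
$$\mathcal E(p)\le C_m\,\omega_p(2^{-J})+C_m\,\epsilon\sum_{j=0}^J2^{j\gamma}\omega_p(2^{-j}).$$
As $2^{J\gamma}\epsilon\ge\frac12$, the sum absorbs the first term. Its $j$th term is at most a constant times the integral in the theorem over $[2^{-j},2^{1-j}]$. ∎

### C. Lower Bounds for Homogeneous Networks

Work in the regular model. Let $U$ be multiplication by a bounded function $U(n)\ge1$ with $|U(sn)-U(n)|\le\epsilon$ for all generators $s$. Then $\tilde S_s=US_sU^{-1}$ is an $\epsilon$-perturbation. Homogeneous nonlinearities commute with $U$, so $\Phi(Ux,\tilde S)=U\Phi(x,S)$. Comparing the two sides with $HUx$ and $UHx$ gives
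$$\|HU-UH\|\le2\|U\|\,\mathcal E_{\rm hom}(H).\tag{12}$$

For Theorem 2, let $g$ have word length $|g|=K$, and take $H=\rho(g)$ and $U(n)=1+\min\{1,\epsilon|n|\}$. Testing (12) on the impulse at the identity gives $\mathcal E_{\rm hom}(g)\ge\frac14\min\{1,K\epsilon\}$.

For Theorem 3, let $\delta\ge\epsilon$, $|\phi|\le\delta$ and $2\phi\ne0$ on the torus. Take $U(n)=2+(\epsilon/\delta)\cos(\phi\cdot n)$. Apply $HU-UH$ to a signal whose spectrum lies in a small neighborhood of $\theta$. The result has orthogonal components near $\theta+\phi$ and $\theta-\phi$. Keeping the first and shrinking the neighborhood,
$$\frac{\epsilon}{2\delta}\,|p(\theta+\phi)-p(\theta)|\le6\,\mathcal E_{\rm hom}(p).$$
Take the supremum over $\theta$ and $\phi$. ∎

### D. Lower Bounds for All Networks

We remain in the regular model. Let $\Omega$ be the group of $q$th roots of unity, and let $\chi:G\to\Omega$ be a homomorphism. A *pattern* is a nonzero, finitely supported $y:G\to\Omega\cup\{0\}$. Its number of defects is
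$$\partial(y)=\max_s\#\{n:(S_sy)(n)\ne\overline{\chi(s)}\,y(n)\}.$$
We call $y$ *admissible* if $4\partial(y)\le\epsilon^2\|y\|^2$.

Right translations commute with the shifts. As $G$ is infinite, they can move finitely many patterns *far apart*, meaning that the sets $B_K\cdot\mathrm{supp}(y)$ become disjoint. Here $K\ge1$ bounds the order of the filter under discussion, if there is one. Let $y^\sharp$ be a sum of far-apart right translates of the $q$ patterns $\zeta y$, $\zeta\in\Omega$.

**Lemma 3.** *For every AlgNN $\Phi$ there is a function $F$ on $\Omega\cup\{0\}$, with $F(0)=0$, such that for every admissible $y$ some $\epsilon$-perturbation gives $\Phi(y^\sharp,\tilde S)=F(y^\sharp)$.*

*Proof.* Let $V$ be the space of signals $f(y^\sharp)$, where $f:\Omega\cup\{0\}\to\mathbb C$ and $f(0)=0$. Writing $|f|^2=\sum_\zeta|f(\zeta)|^2$, we have $\|f(y^\sharp)\|^2=|f|^2\|y\|^2$. Set $T_s=0$ on $V^\perp$, and
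$$T_sf(y^\sharp)=f\big(\overline{\chi(s)}\,y^\sharp\big)-f(S_sy^\sharp).$$
The $q$ copies of a defect together contribute at most $4|f|^2$ to the squared norm of the right side. Hence $\|T_s\|^2\le4\partial(y)/\|y\|^2\le\epsilon^2$.

On $V$, the perturbed shifts act by $f\mapsto f(\overline{\chi(s)}\,\cdot)$, and a nonlinearity acts by $f\mapsto\sigma\circ f$. Neither rule involves $y$. The claim follows by induction over the layers. ∎

**Lemma 4.** *Let $a\in\mathbb C[G]$ and $\hat a=\sum_ga(g)\overline{\chi(g)}$. Every pattern $y$ satisfies*
$$\|\rho(a)y-\hat ay\|\le2\,\mathcal E_{\rm net}(a)\max\big\{\|y\|,\,2\sqrt{\partial(y)}/\epsilon\big\}.$$

*Proof.* Let $\Phi$ have error $e$, and suppose first that $y$ is admissible. Lemma 3 gives
$$\sum_{\zeta\in\Omega}\|\bar\zeta F(\zeta y)-\rho(a)y\|^2\le qe^2\|y\|^2.$$
The average of $\bar\zeta F(\zeta y)$ over $\zeta$ equals $cy$, where $c=q^{-1}\sum_\zeta\bar\zeta F(\zeta)$. By convexity, $\|\rho(a)y-cy\|\le e\|y\|$.

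By (1), for each integer $r\ge1$ some $r'\in[r,2r)$ has $|B_{r'+1}\setminus B_{r'}|\le C_G|B_{r'}|/r$. The pattern $y_r=\chi 1_{B_{r'}}$ therefore satisfies
$$\partial(y_r)\le2C_G\|y_r\|^2/r.\tag{13}$$
For large $r$ it is admissible. It is also an approximate eigenvector of every shift, so $\|\rho(a)y_r-\hat ay_r\|=o(\|y_r\|)$. Hence $|c-\hat a|\le e$, and
$$\|\rho(a)y-\hat ay\|\le2e\|y\|\quad\text{for all admissible }y.\tag{14}$$

For general $y$, fix $N>\max\{\|y\|^2,4\partial(y)/\epsilon^2\}$. Place $y_r$ and $k=\lfloor\|y_r\|^2/(N-\|y\|^2)\rfloor$ translates of $y$ far apart. As $r\to\infty$, the resulting pattern has squared norm $kN+o(k)$ and at most $k\partial(y)+o(k)$ defects. It is eventually admissible, so (14) gives
$$k\|\rho(a)y-\hat ay\|^2\le4e^2\big(kN+o(k)\big).$$
Let $r\to\infty$, and take the infimum over $N$ and $\Phi$. ∎

*Lower bound in Theorem 2.* Take $q=1$ and $a=g$ with $|g|=K$. Let $y=y_r$ with $r=\lfloor K/4\rfloor$, or let $y$ be an impulse if $K<4$. The supports of $y$ and $\rho(g)y$ are disjoint, and $\partial(y)\le16C_G\|y\|^2/K$ by (13) or directly. Lemma 4 gives $\mathcal E_{\rm net}(g)\ge c\min\{1,\sqrt K\epsilon\}$, with $c>0$ depending only on $C_G$. ∎

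*Lower bound in Theorem 3.* Fix $\delta\ge\epsilon^2$. By Lemma 1(a) and uniform approximation, we may assume that $p$ is the response of some $a\in\mathbb C[\mathbb Z^m]$. Let $\theta\in2\pi\mathbb Q^m$, take $\chi=e_\theta$, and choose an even $q$ with $\chi^q=1$. Let $|\phi|\le\delta$ with $\phi_1/\pi$ irrational.

On a growing cube, put $y(n)=e_\theta(n)\,\mathrm{sgn}\cos(\phi\cdot n)$ and $u=e_{\theta+\phi}$, with both zero outside. The angles $\phi\cdot n$ equidistribute modulo $2\pi$, so
$$\partial(y)\le\big(\delta/\pi+o(1)\big)\|y\|^2,\qquad|\langle y,u\rangle|=\big(2/\pi+o(1)\big)\|y\|\|u\|.$$
Also $\|\rho(a)^*u-\overline{p(\theta+\phi)}\,u\|=o(\|u\|)$. Pair $\rho(a)y-p(\theta)y$ with $u$ and apply Lemma 4. In the limit,
$$\frac2\pi|p(\theta+\phi)-p(\theta)|\le\frac{4\sqrt\delta}{\sqrt\pi\,\epsilon}\,\mathcal E_{\rm net}(p).$$
The allowed pairs $(\theta,\phi)$ are dense, so $\mathcal E_{\rm net}(p)\ge\epsilon\,\omega_p(\delta)/(2\sqrt{\pi\delta})$. ∎

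### E. Proof of Corollary 1

Choose $0\le p\le1$ with Lipschitz constant $3/\delta$, equal to one near $\theta$ and zero near $\theta'$. After a change of variables, Theorem 3 gives
$$\mathcal E(p)\le C_m\int_1^\infty\min\{1,3t\epsilon^{1/\gamma}/\delta\}\,t^{-1-\gamma}dt .$$
This is below $\frac15$ when $\delta/\epsilon^{1/\gamma}$ is large enough. Any realization of $p$ with error below $\frac15$ separates the two frequencies.

Suppose $\delta\le\epsilon$, and let $U$ be multiplication by $e_{\theta'-\theta}$. Then $USU^{-1}$ is an $\epsilon$-perturbation, and a linear architecture satisfies $\|\Phi(Ux,USU^{-1})\|=\|\Phi(x,S)\|$. Since $U$ moves the spectrum from $\theta$ to $\theta'$, separation fails.

Finally, suppose $\delta\le\epsilon^2/50$ and that an AlgNN separates with radius $r$. Choose $\theta_0\in2\pi\mathbb Q^m$ and $\phi$, with $\phi_1/\pi$ irrational, such that
$$|\theta_0-\theta|<r,\qquad|\theta_0+\phi-\theta'|<r,\qquad|\phi|<\epsilon^2/45.$$
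Take $\chi=e_{\theta_0}$, and let $q$ be a multiple of $64$ with $\chi^q=1$. On a growing cube, put $y=\chi$ and $y'=\chi\,[e_\phi]$, where the brackets round to the nearest $64$th root of unity. Their limiting defect densities are $0$ and at most $32|\phi|/\pi<\epsilon^2/4$. Both patterns are therefore eventually admissible.

The signal $y^\sharp$ is an approximate eigenvector of the shifts at frequency $\theta_0$. The signal $y'^\sharp$ is within relative distance $\pi/64<\frac1{10}$ of an approximate eigenvector at $\theta_0+\phi$. For large cubes they are thus $(\theta,r)$- and $(\theta',r)$-concentrated, respectively. By Lemma 3, suitable $\epsilon$-perturbations give both the same ratio $|F|/\sqrt q$ of output norm to input norm. This contradicts separation. ∎

### F. Upper Bounds in Theorem 4

The bound for $S^K$ follows from (11) and Lemma 1(a). For the others it suffices to deduce from (11) that
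$$\mathcal E(p)\le C\kappa K^{2\gamma}\qquad(p\in\mathcal P_K).$$
We identify a function of $\lambda\in[-1,1]$ with the corresponding function of $S$. Put $\nu=(1-\lambda)/2$ and $\theta=\arccos\lambda=2\arcsin\sqrt\nu$.

Let $t\ge1$ be an integer. The polynomial $(1-\nu)^t$ is a convex combination of $1,\lambda,\dots,\lambda^t$, so its realization error is at most $\kappa t^\gamma$. Let $F\in C^2[0,\infty)$ vanish on $[\frac34,\infty)$. Then
$$F(t\nu)=f\big((1-\nu)^t\big),\qquad f(v)=F\big(t(1-v^{1/t})\big).$$
By Bernoulli's inequality, $f$ vanishes on $[0,\frac14]$. On $[\frac14,1]$, the first two derivatives of $t(1-v^{1/t})$ are bounded uniformly in $t$. Lemma 1(e) gives
$$\mathcal E(F(t\nu))\le C\|F\|_{C^2}\,\kappa t^\gamma.\tag{15}$$

Fix a smooth nonincreasing $\xi$, equal to one below $0.4$ and zero above $0.6$, with $\xi(s)+\xi(1-s)=1$. It suffices to treat $p\,\xi(\nu)$. The remaining term $p\,\xi(1-\nu)$ is handled with $-S$ in place of $S$, which preserves (11).

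Let $J\ge0$ be least with $2^J\ge K$, and write
$$\xi(\nu)=\xi(4^J\nu)+\sum_{0\le j<J}\xi_j,\qquad\xi_j=\xi(4^j\nu)-\xi(4^{j+1}\nu).$$
Markov's inequality gives $|p'|\le K^2$ and $|p''|\le K^4$ on $[-1,1]$. Hence $F(s)=p(1-2\cdot4^{-J}s)\xi(s)$ has bounded $C^2$ norm. By (15), $\mathcal E(p\,\xi(4^J\nu))\le C\kappa K^{2\gamma}$.

For the other terms, fix a smooth $0\le\psi\le1$, equal to one on $[0.1,0.6]$ and supported in $[0.05,0.75]$. Put
$$\psi_j=\psi(4^j\nu),\qquad\vartheta_j=\psi_j\theta,\qquad f_j=p(\cos\vartheta_j).$$
We have $\vartheta_j=2^{-j}F_j(4^j\nu)$, where the functions $F_j(s)=2^{j+1}\arcsin(2^{-j}\sqrt s)\,\psi(s)$ are uniformly bounded in $C^2$. So (15) gives
$$\mathcal E(\vartheta_j)\le C\kappa2^{j(2\gamma-1)}\le C\kappa K^{2\gamma-1}.$$
The function $p(\cos\theta)$ is a trigonometric polynomial of degree at most $K$, bounded by one. Apply Lemma 2 to the representation $k\mapsto e^{ik\vartheta_j}$ of $\mathbb Z$, and use Lemma 1(d). We obtain $\mathcal E(f_j)\le C\kappa K^{2\gamma}$.

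On the support of $\xi_j$ we have $\psi_j=1$ and $f_j=p$. Thus
$$\sum_{j<J}p\,\xi_j=\sum_{j<J}\psi_jf_j\xi_j,$$
which is the row $(\psi_j)$, times $\mathrm{diag}(f_j)$, times the column $(\xi_j)$. All three have bounded norm, because $|f_j|\le1$ and each $\nu$ lies in at most two of the supports of the $\psi_j$. By (15) and Lemma 1(c), the row and column have realization error at most
$$C\kappa\Big(\sum_{j<J}4^{2j\gamma}\Big)^{1/2}\le C\kappa K^{2\gamma}.$$
The diagonal matrix satisfies the same final bound. Lemma 1(b) completes the proof. ∎

### G. Lower Bounds in Theorem 4

**Lemma 5.** *For every $s\in(0,1]$ there is a graph in Example 3, with finitely many vertices $n$, and a unit vector $v$ with $Sv=(1-\mu)v$, such that*
$$s/6\le\mu\le s,\qquad\langle v,\mathbf 1\rangle^2\ge n/2,\qquad\|(I-S)\mathbf 1\|^2\le n\max\{s^2,s/d\}.$$

*Proof.* If $s\ge1/d$, take one vertex with $S=1-\lfloor sd\rfloor/d$.

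Otherwise take a full binary tree with $1/(sd)\le n\le3/(sd)$ vertices. Let $L$ be its Laplacian and $P$ the coordinate projection on its root. Put $S=I-(L+P)/d$, which is $d$-quantized since $d\ge3$. Then $\|(I-S)\mathbf 1\|^2=d^{-2}\le ns/d$.

Let $v$ be the positive unit Perron eigenvector of $S$. Testing the quadratic form of $I-S$ on $\mathbf 1$ gives $\mu\le1/(dn)\le s$. By symmetry, $v$ has a single value $v_k$ at depth $k$. By Cauchy–Schwarz,
$$d\mu=v_0^2+\sum_{k\ge1}2^k(v_k-v_{k-1})^2\ge\tfrac12\|v\|_\infty^2 .$$
Therefore $1/n\le\|v\|_\infty^2\le2d\mu\le2/n$. This gives $\mu\ge s/6$ and $\langle v,\mathbf 1\rangle\ge1/\|v\|_\infty\ge\sqrt{n/2}$. ∎

Let an AlgNN have error $e$ for $p$. Let $c$ be its output on the one-vertex graph with $S=1$ and input $1$. Then $|c-p(1)|\le e$.

Enlarge the graph of Lemma 5 by isolated vertices with diagonal entry $1$, until it has
$$N=\big\lceil n\max\{1,\,s^2/\epsilon^2,\,s/(d\epsilon^2)\}\big\rceil$$
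vertices. The perturbation $T=(\mathbf 1-S\mathbf 1)\mathbf 1^*/N$ has norm at most $\epsilon$, and $\tilde S\mathbf 1=\mathbf 1$. On input $\mathbf 1$, every feature is then constant, with the same value as on the one-vertex graph. The output is $c\mathbf 1$, so $\|p(S)\mathbf 1-p(1)\mathbf 1\|\le2e\sqrt N$. Pairing with $v$ gives
$$e\ge\tfrac14\,|p(1)-p(1-\mu)|\,\min\big\{1,\ \epsilon/s,\ \epsilon\sqrt{d/s}\big\}.\tag{16}$$

For $p(\lambda)=\lambda^K$, take $s=1/K$. Then $p(1)-p(1-\mu)\ge1-e^{-1/6}$, and (16) is the lower bound for $S^K$.

Now let $p$ be the Chebyshev polynomial, $p(\cos\theta)=\cos K\theta$. If $\cos\theta=1-\mu$ with $\theta\in[0,\pi]$, then $2\mu\le\theta^2\le\pi^2\mu/2$. For $\mu\le K^{-2}$ it follows that
$$p(1)-p(1-\mu)\ge4K^2\mu/\pi^2.\tag{17}$$
Taking $s=K^{-2}$ in (16) proves the lower bound for networks.

For a linear architecture, take $s=\min\{\epsilon,K^{-2}\}$ and $T=\mu vv^*$. Then $\tilde Sv=v$, so the output on $v$ is $cv$. Hence $2e\ge|p(1)-p(1-\mu)|$, and (17) gives $e\ge\min\{1,K^2\epsilon\}/(3\pi^2)$. ∎

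## VIII. Discussion

The square root comes from (5). Rounding converts a disturbance of size $t$ into an error of order at most $t^2$. A perturbation of norm $\epsilon$ therefore corrupts a fraction $O(d\epsilon^2)$ of the energy at each shift, and it is these fractions that add up. Lemma 3 explains why no architecture does better: such a perturbation can hide defects of density $\epsilon^2/4$ from every feature at once.

On graphs the gain is made at the two ends of the spectrum. Linear architectures are governed by Markov's inequality in the eigenvalue $\lambda$, with constant $K^2$. Networks are governed by Bernstein's inequality in $\arccos\lambda$, with constant $K$.

The gain has a price. The networks depend on $\epsilon$ and use staircase nonlinearities with slopes of order $\epsilon^{-2}$. In Theorem 1 their size can be taken polynomial in $K$, $d$ and $1/\epsilon$. On a finite domain with bounded inputs, each nonlinearity is evaluated on a compact set. ReLU networks with biases then reproduce the bounds up to an arbitrarily small additive error. We make no claim that training finds these networks.

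## IX. Conclusions

We determined, up to constants, how much stability pointwise nonlinearities can add to convolutional processing on time, images, groups with volume doubling and graphs of bounded degree. In each case the optimal worst-case amplification of a perturbation by an AlgNN is the square root of its value for linear architectures.

Three questions remain. The two sides of Theorem 3 can differ by a factor logarithmic in $1/\epsilon$ for an individual response. On graphs we do not have a characterization for individual filters. The optimal rate is also open for groups that violate (1).
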